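# The Complexity of Conservative and Greedy Equilibria in Multi-Topology Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-topology game (MTG) is a concurrent game with several possible transition functions, called topologies, whose players are not told which one is in force. Almagor and Guendelman defined two kinds of pure Nash equilibrium (NE) for MTGs with parity objectives: conservative and greedy. They placed the existence problems in 2-EXPTIME and EXPTIME, respectively, and left the exact complexities open.

We determine both complexities in their model, where each topology is given by an explicit table. Existence of a conservative NE is NEXPTIME-complete, and existence of a greedy NE is PSPACE-complete. Both lower bounds hold for two players with two actions and reachability objectives.

The main step shows that every equilibrium can be replaced by one whose memory is exponential in the size of a single transition table, however many topologies there are. Consequently, the NEXPTIME upper bound also holds for arbitrary preferences over sets of winning topologies, given by circuits. For conservative and greedy NE, it holds even when exponentially many tables are generated from a short description.

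## 1 Introduction

Concurrent games on graphs describe systems whose components act simultaneously and pursue separate objectives. A basic question about such a system is whether it has a Nash equilibrium (NE), that is, a joint behaviour from which no component wants to depart alone.

The components may see the state of the system and still be unsure what their actions do. For instance, a process may not know to which port it is connected. Almagor and Guendelman [1] model this by *multi-topology games* (MTGs). One of several transition functions, or *topologies*, is fixed before the play and kept hidden. The players observe the states, but not each other's actions.

A strategy profile gives each player a set of topologies in which she wins. It is a *conservative NE* (CNE) if no player can deviate to obtain a strict superset of her set. It is a *greedy NE* (GNE) if no player can deviate to win in a topology outside her set. The main theorem of [1] is that CNE existence is in 2-EXPTIME, and the same paper places GNE existence in EXPTIME. Its authors single out the exact complexities as a central open problem. To our knowledge, neither bound has been improved since.

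The difficulty is that a deviating player can know more about the topology than the others do.

**Example 1 (Hidden choices).** Take states $q_1,\dots,q_{k+1}$, a sink, and topologies $(j,\beta)$ for $1\le j\le k$ and $\beta\in\{0,1\}$. At $q_j$, a player chooses a bit $b$. Topology $(j,1-b)$ then moves to the sink, and all other topologies move to $q_{j+1}$.

If she plays $b_1,\dots,b_k$ and reaches $q_{k+1}$, she knows that the topology belongs to $\{(1,b_1),\dots,(k,b_k)\}$. The others see $q_1\cdots q_{k+1}$ whichever bits she chose. They must therefore guard against $2^k$ possible sets at once. ∎

Tracking such families of sets directly gives a doubly exponential state space. We show that an equilibrium never needs that much memory. For pure strategies, parity objectives and explicit transition tables, as in [1], we prove the following.

- CNE existence is **NEXPTIME-complete** (Theorem 5).
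- GNE existence is **PSPACE-complete** (Theorem 14).
- Equilibria need at most exponential memory, with a bound that is independent of the number of topologies (Proposition 7). For CNE, exponential memory is sometimes necessary (Remark 13).

We also address two further questions of [1]. For the equilibrium in which players maximise the *number* of winning topologies, existence is NEXPTIME-complete (Corollary 15). CNE existence stays in NEXPTIME when the topologies are generated succinctly, as the $k!$ topologies arising from process symmetry are (Corollary 16).

**Related Work.** The 2-EXPTIME bound of [1] comes from a reduction to the three-player partial-information games of Chatterjee and Doyen [6]. We work directly on strategy profiles instead.

For a single topology, pure NE were studied by Bouyer, Brenguier, Markey and Ummels [5]. Our algorithm for GNE adapts their suspect game, after fixing the winning sets as in [1]. Our lower bounds use the standard device, also found in [5], of excluding unwanted equilibria by a matching-pennies round.

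A hidden but fixed environment also appears in multi-environment MDPs [14], where almost-sure objectives are PSPACE-complete [7, 15, 16]. It appears as well in parameterized games [4] and in the recent color-restricted adversary games of Asta and Avni [2]. These works concern one controller rather than equilibria. From this literature we take recursion on a shrinking set of environments (Lemma 9 and Theorem 14) and the encoding of clauses as environments.

The consistency test in our NEXPTIME lower bound is the one familiar from team games and two-prover proofs [3, 13]. The choice of an extremal node in Lemma 8 is in the spirit of memory bounds for generalized reachability games [10].

**Paper organization.** Sections 2 and 3 fix the model and collect elementary facts about deviations. Section 4 treats CNE, and Section 5 treats GNE. Section 6 derives the extensions and lists open problems.

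## 2 Preliminaries

A *concurrent parity game* has finite nonempty sets $\mathsf{Pla}$ of players, $S$ of states and $\mathsf{Act}$ of actions, and an initial state $s_0$. We write $A=\mathsf{Act}^{\mathsf{Pla}}$ for the set of action profiles. The game has a transition function $\delta:S\times A\to S$, and each player $p$ has a priority function $\Omega_p:S\to\mathbb N$.

For $\pi\in S^\omega$, let $\mathrm{Inf}(\pi)$ be the set of states that recur infinitely often in $\pi$. The objective $\alpha_p$ consists of the sequences $\pi$ for which $\min\Omega_p(\mathrm{Inf}(\pi))$ is even. Reaching a given set of sinks is a special case.

Strategies are pure and depend only on the sequence of states. We allow them to start anywhere. A *strategy rooted at* $s$ is a function $\tau:sS^*\to\mathsf{Act}$, and a *profile rooted at* $s$ is a function $\sigma:sS^*\to A$. We write $\mathbf a[p\mapsto b]$ and $\sigma[p\mapsto\tau]$ for replacement of the component of player $p$.

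We view a profile $\sigma$ as a tree. Its *nodes* are all words in $sS^*$, and its *branches* are all words in $sS^\omega$, whether or not the game can produce them. The *edge* from a node $h$ to its child $hs'$ is the triple
$$(\mathrm{last}(h),\sigma(h),s')\in\mathsf{Edg}:=S\times A\times S.$$
The *residual* $\sigma_h$ is the profile rooted at $\mathrm{last}(h)$ given by $\sigma_h(\mathrm{last}(h)\,w)=\sigma(hw)$. Every node counts as an extension of itself.

A *machine* is a finite set $M$ with an initial element and maps
$$\mathrm{st}:M\to S,\qquad \mathrm{act}:M\to A,\qquad \mathrm{nxt}:M\times S\to M,$$
such that $\mathrm{st}(\mathrm{nxt}(m,s'))=s'$. Each $m\in M$ defines a profile $\sigma^m$ rooted at $\mathrm{st}(m)$: at node $\mathrm{st}(m)\,w$, read $w$ from $m$ using $\mathrm{nxt}$, and apply $\mathrm{act}$ to the result. The machine *implements* the profile of its initial element. Its *size* is $|M|$.

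## 3 Multi-Topology Games

An MTG $\mathcal G$ consists of a finite nonempty set $\mathsf{Top}$ of topologies and, for each $t\in\mathsf{Top}$, a concurrent parity game over common $\mathsf{Pla},S,s_0,\mathsf{Act}$ [1]. We denote the components of this game by $\delta_t$, $\Omega_{t,p}$ and $\alpha_{t,p}$.

The *outcome* $\mathrm{out}_t(\sigma)$ is the branch of $\sigma$ on which every prefix $h$ is followed by $\delta_t(\mathrm{last}(h),\sigma(h))$. The winning set of player $p$ is
$$\mathrm{WinTop}_p(\sigma)=\{t\in\mathsf{Top}\mid \mathrm{out}_t(\sigma)\in\alpha_{t,p}\}.$$

**Remark 2 (Game representation).** As in [1], each $\delta_t$ is given as a full table, and $|\mathcal G|$ is the length of the whole description. We also use the parameter
$$n=|\mathsf{Pla}|+|S|\cdot|A|,$$
which does not depend on the number of topologies. Note that $|\mathsf{Edg}|\le n^2$.

### 3.1 Solution Concepts

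Give each player $p$ a binary relation $\prec_p$ on $2^{\mathsf{Top}}$. A profile $\sigma$ rooted at $s_0$ is a *$\prec$-equilibrium* if there is no player $p$ with a strategy $\tau$ such that
$$\mathrm{WinTop}_p(\sigma)\prec_p\mathrm{WinTop}_p(\sigma[p\mapsto\tau]).$$
We consider three particular cases:

- a *CNE*, where $T\prec_pT'$ means $T\subsetneq T'$;
- a *GNE*, where it means $T'\not\subseteq T$;
- a *counting NE*, where it means $|T|<|T'|$.

### 3.2 Properties of Deviations

We describe a profile by what a deviating player can achieve against it. To cover the absence of a deviation as well, we add a dummy deviator $0\notin\mathsf{Pla}$, with $\mathbf a[0\mapsto b]=\mathbf a$ and $\sigma[0\mapsto\tau]=\sigma$.

A *goal* is a pair $g=(d,f)$, where $d\in\mathsf{Pla}\cup\{0\}$ and $f:X\to2^S$ for some $X\subseteq\mathsf{Top}$. We call $X$ the *domain* of $g$. A strategy $\tau$ *achieves* $g$ against $\sigma$ if
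$$\mathrm{Inf}(\mathrm{out}_t(\sigma[d\mapsto\tau]))=f(t)\qquad\text{for all }t\in X.$$
Let $\mathrm{Ach}(\sigma)$ be the set of goals that some strategy achieves against $\sigma$. There are finitely many goals, and those with empty domain are always achievable.

Put $Y(s,\mathbf a,s')=\{t\mid\delta_t(s,\mathbf a)=s'\}$. For an edge $e=(s,\mathbf a,s')$ and an action $b$, let $g/(e,b)$ be the restriction of $g$ to the domain
$$X\cap Y(s,\mathbf a[d\mapsto b],s').$$
We say that $g$ *crosses* $e$ if $g/(e,b)=g$ for some $b$. This means that the deviator can move all topologies of $X$ along $e$ together. For $E\subseteq\mathsf{Edg}$, let $\Gamma(E)$ be the set of goals that cross every edge of $E$. Thus $\Gamma(\emptyset)$ contains all goals.

**Lemma 3.** *Let $\sigma$ be a profile rooted at $s$, and let $g=(d,f)$ be a goal with domain $X$.*

*(a) If $g\in\Gamma(E)$, then $g/(e,b)\in\Gamma(E\cup\{e\})$ for every edge $e$ and action $b$.*

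*(b) Write $e_{s'}=(s,\sigma(s),s')$. If some action $b$ satisfies $g/(e_{s'},b)\in\mathrm{Ach}(\sigma_{ss'})$ for all $s'\in S$, then $g\in\mathrm{Ach}(\sigma)$.*

*(c) If $g$ crosses every edge on the path from the root to a node $h$, and $g\in\mathrm{Ach}(\sigma_h)$, then $g\in\mathrm{Ach}(\sigma)$.*

*(d) If $g$ crosses every edge of a branch $\pi$, and $f(t)=\mathrm{Inf}(\pi)$ for all $t\in X$, then $g\in\mathrm{Ach}(\sigma)$.*

*Proof.* (a) Restricting the domain preserves crossing, and $b$ witnesses that $g/(e,b)$ crosses $e$.

(b) Play $b$ at the root, and below each child $ss'$ use a strategy that achieves $g/(e_{s'},b)$. Every $t\in X$ moves to a child whose goal has $t$ in its domain. Finite prefixes do not affect $\mathrm{Inf}$, so $g$ is achieved.

(c), (d) At each node of the path or branch, play an action witnessing that $g$ crosses the next edge. All topologies of $X$ then follow that path or branch. In (c), continue from $h$ with a strategy that achieves $g$ against $\sigma_h$. ∎

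**Lemma 4.** *Let $\sigma,\sigma'$ be rooted at $s_0$, with $\mathrm{Ach}(\sigma')\subseteq\mathrm{Ach}(\sigma)$. Then they give every player the same winning set. Moreover, if $\sigma$ is a $\prec$-equilibrium, then so is $\sigma'$.*

*Proof.* For a deviator $d$ and a strategy $\tau'$, define $f(t)=\mathrm{Inf}(\mathrm{out}_t(\sigma'[d\mapsto\tau']))$ for all $t\in\mathsf{Top}$. Then $(d,f)\in\mathrm{Ach}(\sigma')\subseteq\mathrm{Ach}(\sigma)$. Recall that the objectives depend only on $\mathrm{Inf}$. Taking $d=0$ shows that the winning sets agree. Taking $d=p$ shows that every winning set which $p$ can obtain against $\sigma'$ can also be obtained against $\sigma$. ∎

## 4 Existence of Conservative NE is NEXPTIME-Complete

**Theorem 5.** *Deciding whether an explicitly given MTG with parity objectives has a CNE is NEXPTIME-complete. Hardness holds for games with two players, two actions, reachability objectives that do not depend on the topology, and no cycles other than self-loops at sinks.*

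Section 4.1 recalls the result on Muller games that we need. Section 4.2 outlines the upper bound, which is proved in Sections 4.3 and 4.4. Section 4.5 proves the lower bound.

### 4.1 Muller Games

A *Muller game* is played by Eve and Adam on a finite directed graph without dead ends. Each vertex has a colour and an owner, who chooses the next vertex. Eve wins a play if the set of colours seen infinitely often belongs to a specified family. The latest-appearance-record construction gives the following bound, which is independent of the size of the graph.

**Theorem 6 ([11]; see also [8]).** *If Eve wins a Muller game with $k$ colours from a given vertex, then she wins from it with a strategy that has at most $(k+1)!$ memory states.*

### 4.2 Overview of the Construction

We replace an arbitrary profile by a small machine against which no new goal is achievable. By Lemma 4, it then suffices to guess a machine and check it.

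Suppose the play has so far used the edges in $E$. Whatever remains of a deviator's goal lies in $\Gamma(E)$, by Lemma 3(a). She can therefore steer her remaining topologies along any further path of edges from $E$. Along such a path, the set of achievable goals in $\Gamma(E)$ can only shrink.

We skip ahead to a node with the current state at which this set is minimal. The set then stays constant for as long as the play uses only edges of $E$ and can still return to that state through them. Theorem 6 lets us make this part of the profile finite.

Leaving this part either uses a new edge or reduces the set of states reachable through $E$. That can happen only polynomially many times. The recursion thus has polynomial depth and exponential branching, so its total size is singly exponential.

### 4.3 Equilibria with Exponential Memory

**Proposition 7.** *For every profile $\sigma$, there is a profile $\sigma'$ with the same root such that $\mathrm{Ach}(\sigma')\subseteq\mathrm{Ach}(\sigma)$ and $\sigma'$ is implemented by a machine of size $2^{O(n^4\log n)}$. In particular, if a $\prec$-equilibrium exists, then a machine of this size implements one.*

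We prove a statement relative to a set $E\subseteq\mathsf{Edg}$. A node of $\sigma$ is an *$E$-node* if all edges on the path from the root to it belong to $E$. The root is always an $E$-node. Let $R(\sigma,E)$ be the set of last states of $E$-nodes, and put
$$\mathrm{rk}(\sigma,E)=|S|\cdot(|\mathsf{Edg}|-|E|)+|R(\sigma,E)|\ \ge 1,$$
$$B=|S|\cdot(|S|+2)!+|\mathsf{Edg}|\cdot2^{|S|}.$$

**Lemma 8.** *For every profile $\sigma$ and every $E\subseteq\mathsf{Edg}$, some machine of size at most $B^{\mathrm{rk}(\sigma,E)}$ implements a profile $\sigma'$ with the same root such that*
$$\mathrm{Ach}(\sigma')\cap\Gamma(E)\subseteq\mathrm{Ach}(\sigma).$$

*Proof.* We use strong induction on $\rho=\mathrm{rk}(\sigma,E)$. Let $s$ be the root of $\sigma$.

**A region with constant achievable goals.** For an $E$-node $h$, put
$$W(h)=\mathrm{Ach}(\sigma_h)\cap\Gamma(E).$$
Lemma 3(c), applied to $\sigma_h$, gives
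$$W(h')\subseteq W(h)\quad\text{whenever $h'$ is an $E$-node extending $h$.}\tag{1}$$
Among the $E$-nodes ending in $s$, choose $h^*$ such that $W^*:=W(h^*)$ is minimal under inclusion. This is possible because the root is such a node and there are finitely many goals. By (1), $W^*\subseteq\mathrm{Ach}(\sigma)$.

Let $U$ be the set of $E$-nodes that extend $h^*$ and can themselves be extended to an $E$-node ending in $s$. Then $h^*\in U$, and
$$W(h)=W^*\quad\text{for all }h\in U.\tag{2}$$
Indeed, let $h'$ be an $E$-node that extends $h$ and ends in $s$. By (1), $W(h')\subseteq W(h)\subseteq W^*$, and minimality forces equality.

**Exits from the region.** The *type* of a node $h\in U$ is
$$\big(\mathrm{last}(h),\ \sigma(h),\ \{s'\in S\mid hs'\in U\}\big).$$
For each type $\mu=(r,\mathbf a,I)$ that occurs, fix a node $h_\mu\in U$ of that type. Let $s'\in S\setminus I$ and $e=(r,\mathbf a,s')$. We claim that
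$$\mathrm{rk}(\sigma_{h_\mu s'},E\cup\{e\})<\rho.$$

- If $e\notin E$, this rank is at most $|S|(|\mathsf{Edg}|-|E|-1)+|S|$. This is less than $\rho$, because $R(\sigma,E)$ is nonempty.
- If $e\in E$, then $h_\mu s'$ is an $E$-node extending $h^*$ that is not in $U$. So no $E$-node extending it ends in $s$. Hence $R(\sigma_{h_\mu s'},E)\subseteq R(\sigma,E)\setminus\{s\}$, whereas $s\in R(\sigma,E)$.

By induction, a machine $M_{\mu,s'}$ of size at most $B^{\rho-1}$ implements a profile $\sigma_{\mu,s'}$ rooted at $s'$ with
$$\mathrm{Ach}(\sigma_{\mu,s'})\cap\Gamma(E\cup\{e\})\subseteq\mathrm{Ach}(\sigma_{h_\mu s'}).\tag{3}$$
When $\rho=1$, the rank inequality shows that no such pair $(\mu,s')$ exists, so no separate base case is needed.

**Making the region finite.** Let $\mathcal F$ be the family of sets $\mathrm{Inf}(\pi)$, where $\pi$ ranges over the branches through $h^*$ that stay in $U$ from $h^*$ on. We define a Muller game.

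Eve's vertices are the last states of nodes in $U$. Adam's vertices are the types that occur, together with a sink. From $r$, Eve chooses a type $(r,\mathbf a,I)$. Adam then chooses $s'\in S$. The play moves to $s'$ if $s'\in I$, and to the sink otherwise.

The vertices $r$ and $(r,\mathbf a,I)$ have colour $r$, and the sink has a colour of its own. Eve wins if the sink is reached or the set of recurring colours belongs to $\mathcal F$.

Eve wins from $s$ as follows. She maintains a node $h\in U$, initially $h^*$, and plays its type. When Adam answers with $s'\in I$, she replaces $h$ by $hs'$. A play that avoids the sink then traces a branch that stays in $U$.

By Theorem 6, she has a winning strategy with at most $(|S|+2)!$ memory states. Fix one.

**The machine.** The *inner states* are the pairs of an Eve vertex and a memory state that are reachable from $s$ under this strategy. The initial state is the initial such pair. Suppose the strategy chooses $\mu=(r,\mathbf a,I)$ at an inner state $m$. We set $\mathrm{st}(m)=r$ and $\mathrm{act}(m)=\mathbf a$, and define $\mathrm{nxt}(m,s')$ to be

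- the inner state reached when Adam answers $s'$, if $s'\in I$;
- the initial state of $M_{\mu,s'}$, if $s'\notin I$.

The machine consists of the inner states and one disjoint copy of each $M_{\mu,s'}$. Its size is at most
$$|S|\cdot(|S|+2)!+|\mathsf{Edg}|\cdot2^{|S|}\cdot B^{\rho-1}\le B^\rho.$$

**Correctness.** Since $W^*\subseteq\mathrm{Ach}(\sigma)$, it suffices to prove that
$$\mathrm{Ach}(\sigma^m)\cap\Gamma(E)\subseteq W^*\quad\text{for every inner state }m.\tag{4}$$
Let $g=(d,f)$ belong to the left-hand side, with domain $X$. We argue by induction on $|X|$, simultaneously for all inner states. The case $X=\emptyset$ is immediate.

Otherwise, let $\tau$ achieve $g$ against $\sigma^m$. Call a node $w$ of $\sigma^m$ *common* if it is a prefix of $\mathrm{out}_t(\sigma^m[d\mapsto\tau])$ for every $t\in X$, and the machine stays in inner states along $w$. The root is common.

*Case 1: there are arbitrarily long common nodes.* All topologies in $X$ then have the same outcome $\pi$, so $f$ is constantly $\mathrm{Inf}(\pi)$. The sequence $\pi$ describes a suffix of a play that follows Eve's winning strategy and avoids the sink. Hence $\mathrm{Inf}(\pi)\in\mathcal F$.

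By the definition of $\mathcal F$, the profile $\sigma_{h^*}$ has a branch with the same $\mathrm{Inf}$ set and with all its edges in $E$. The goal $g$ crosses these edges. Lemma 3(d) gives $g\in\mathrm{Ach}(\sigma_{h^*})$, and therefore $g\in W^*$.

*Case 2: there is a longest common node $w$.* Let $m'$ be the inner state reached at $w$, let $\mu=(r,\mathbf a,I)$ be the type chosen there, and let $b=\tau(w)$. For $s'\in S$, put
$$e_{s'}=(r,\mathbf a,s'),\qquad g_{s'}=g/(e_{s'},b).$$
The continuation of $\tau$ from $ws'$ achieves $g_{s'}$ against $\sigma^{\mathrm{nxt}(m',s')}$. Also, $g_{s'}\in\Gamma(E\cup\{e_{s'}\})\subseteq\Gamma(E)$ by Lemma 3(a). We show that $g_{s'}\in\mathrm{Ach}(\sigma_{h_\mu s'})$ for every $s'$.

- If $s'\notin I$, this follows from (3).
- If $s'\in I$, the domain of $g_{s'}$ is a proper subset of $X$, since otherwise $ws'$ would be common. By induction on $|X|$, we have $g_{s'}\in W^*$. As $h_\mu s'\in U$, equation (2) gives $W^*=W(h_\mu s')\subseteq\mathrm{Ach}(\sigma_{h_\mu s'})$.

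Lemma 3(b) now yields $g\in\mathrm{Ach}(\sigma_{h_\mu})$. Thus $g\in W(h_\mu)=W^*$, which proves (4). ∎

*Proof of Proposition 7.* Apply Lemma 8 with $E=\emptyset$. The rank is $O(n^3)$, and $\log B=O(n\log n)$. The statement about equilibria follows from Lemma 4. ∎

### 4.4 Checking a Finite-Memory Profile

For a weight function $\lambda:\mathsf{Top}\to\{-1,0,1\}$, write $\lambda(T)=\sum_{t\in T}\lambda(t)$.

**Lemma 9.** *Given a machine $M$ implementing $\sigma$, a player $p$ and a weight function $\lambda$, the number*
$$\mathrm{best}_p(\lambda)=\max_\tau\lambda\big(\mathrm{WinTop}_p(\sigma[p\mapsto\tau])\big)$$
*can be computed in time polynomial in $|M|$, $2^{n^2}$ and $|\mathcal G|$.*

*Proof.* Let $\mathcal X$ be the family of all intersections of sets $Y(e)$ with $e\in\mathsf{Edg}$, including the empty intersection $\mathsf{Top}$. Then $|\mathcal X|\le2^{n^2}$. For $m\in M$ and $X\in\mathcal X$, we compute
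$$v(m,X)=\max_\tau\lambda\big(X\cap\mathrm{WinTop}_p(\sigma^m[p\mapsto\tau])\big)$$
in order of increasing $|X|$. The answer is the value at the initial state with $X=\mathsf{Top}$. Clearly $v(m,\emptyset)=0$.

Fix $X\ne\emptyset$. For each $m$ and each action $b$, the sets
$$X_{m,b,s'}=X\cap Y(\mathrm{st}(m),\mathrm{act}(m)[p\mapsto b],s'),\qquad s'\in S,$$
belong to $\mathcal X$, are disjoint, and cover $X$. Call $(m,b)$ *splitting* if at least two of them are nonempty. Let $D_X$ be the graph on $M$ with an arc from $m$ to $\mathrm{nxt}(m,s')$ whenever $X_{m,b,s'}=X$ for some $b$.

Then $v(m,X)$ is the largest of the following numbers:

1. $\sum_{s'}v(\mathrm{nxt}(m',s'),X_{m',b,s'})$, where $m'$ is reachable from $m$ in $D_X$ and $(m',b)$ is splitting;
2. $\lambda(\{t\in X\mid\min\Omega_{t,p}(F)\text{ is even}\})$, where $F$ is the set of recurring $\mathrm{st}$-labels of an infinite path from $m$ in $D_X$.

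Indeed, under any strategy, the topologies of $X$ follow a single path of $D_X$ until a splitting pair is used. If that never happens, the weight won is as in item 2. If it happens, the parts of $X$ have different histories from then on. Their continuations can be optimised independently, which gives item 1. Conversely, $p$ can follow any path of $D_X$, so every listed number is attained.

Item 1 uses only smaller sets. For item 2, enumerate the sets $F\subseteq S$ and restrict $D_X$ to the vertices labelled in $F$. The set $F$ qualifies exactly when this restriction has a strongly connected component that contains an arc, carries every label of $F$, and is reachable from $m$ in $D_X$. All these computations fit the stated time bound. ∎

**Proposition 10.** *Existence of a CNE, of a GNE, and of a counting NE can each be decided in nondeterministic time $2^{O(n^4\log n)}\cdot|\mathcal G|^{O(1)}$.*

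*Proof.* Guess a machine within the size bound of Proposition 7, implementing a profile $\sigma$ rooted at $s_0$. In each topology its run is a lasso, so the sets $T_p=\mathrm{WinTop}_p(\sigma)$ can be found by simulation. Write $\mathbf 1_T$ for the indicator function of $T$. Using Lemma 9, check for every player $p$ that

- for CNE, $\mathrm{best}_p(\mathbf 1_{T_p\cup\{t\}})\le|T_p|$ for all $t\notin T_p$;
- for GNE, $\mathrm{best}_p(\mathbf 1_{\mathsf{Top}\setminus T_p})=0$;
- for counting NE, $\mathrm{best}_p(\mathbf 1_{\mathsf{Top}})\le|T_p|$.

These conditions restate the definitions. By Proposition 7, some guess succeeds whenever an equilibrium exists. ∎

This proves the upper bound of Theorem 5.

### 4.5 The Lower Bound

Let $\varphi$ be a CNF formula over $x_1,\dots,x_N$. Designate four disjoint tuples of its variables: $u^1,u^2$ of length $k\ge1$, and $c^1,c^2$ of length $\ell\ge1$. A pair of functions $\chi_1,\chi_2:\{0,1\}^k\to\{0,1\}^\ell$ *avoids* $\varphi$ if no satisfying assignment $\nu$ has
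$$\nu(c^1)=\chi_1(\nu(u^1))\quad\text{and}\quad\nu(c^2)=\chi_2(\nu(u^2)).\tag{5}$$

**Lemma 11.** *Deciding whether some pair avoids $\varphi$ is NEXPTIME-hard.*

*Proof.* Given a Boolean circuit $H$ for the adjacency relation of a graph on $\{0,1\}^k$, it is NEXPTIME-complete to decide whether the graph is 3-colourable [12]. Take $\ell=2$ and consider the condition
$$c^1=11\ \ \lor\ \ (u^1=u^2\land c^1\ne c^2)\ \ \lor\ \ (H(u^1,u^2)\land c^1=c^2).$$
Using one auxiliary variable per gate, construct in polynomial time a CNF formula $\varphi$ whose satisfying assignments project to exactly the tuples meeting this condition. A pair avoids $\varphi$ if and only if $\chi_1=\chi_2$ and this function is a proper colouring with colours $00,01,10$. ∎

**Game construction.** From $\varphi$ we build an MTG with players $P$ (Prover) and $C$ (Challenger), and actions $\{0,1\}$. Challenger secretly commits to an assignment, as in Example 1. The topologies then separate into two sides, and Prover answers one question on each side.

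The topologies are:

- a special topology $t^*$;
- one topology for each clause of $\varphi$;
- a topology $(i,j,\beta)$ for each side $i\in\{1,2\}$, index $1\le j\le N$ and bit $\beta$.

There are three sinks $z_P,z_C,z_{PC}$. In every topology, each player wants to reach a sink that bears her name. The other states are $s_0$, the states $q_1,\dots,q_{N+1}$, and the states $r^i_{m,\beta}$ for $i\in\{1,2\}$, $0\le m\le k+\ell$ and $\beta\in\{0,1\}$. The transitions are as follows.

1. At $s_0$, if the two actions are equal, then $t^*$ moves to $z_P$ and all other topologies move to $z_{PC}$. If they differ, then $t^*$ moves to $z_C$ and all others move to $q_1$.
2. At $q_j$ with $j\le N$, let $b$ be Challenger's action. The topologies $(1,j,1-b)$ and $(2,j,1-b)$ move to $z_C$, as do the clauses containing a literal made true by $x_j=b$. All others move to $q_{j+1}$.
3. At $q_{N+1}$, each topology $(i,j,\beta)$ moves to $r^i_{0,0}$. All others move to $z_P$.
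4. At $r^i_{m,\beta}$ with $m<k+\ell$, let $b$ be Challenger's action if $m<k$, and Prover's action otherwise. We say that $b$ is *announced*. Let $x_j$ be the $(m+1)$-st variable of the concatenation $u^ic^i$. Topology $(i,j,1-b)$ moves to $z_P$, and all others move to $r^i_{m+1,b}$.
5. At $r^i_{k+\ell,\beta}$, all topologies move to $z_C$.

This game is constructible in polynomial time and meets the restrictions of Theorem 5.

**Correspondence between strategies and functions.** A strategy $\sigma_P$ of Prover induces a pair $(\chi_1,\chi_2)$. Namely, $\chi_i(u)$ is the sequence of $\ell$ bits she announces after the history
$$s_0\,q_1\cdots q_{N+1}\,r^i_{0,0}\,r^i_{1,u_1}\cdots r^i_{k,u_k},$$
when the play continues through the states $r^i_{m,\beta}$ that record her bits. This history determines $i$ and $u$, so every pair of functions is induced by some strategy.

**Lemma 12.** *Challenger has a strategy that wins in all topologies against $\sigma_P$ if and only if the induced pair does not avoid $\varphi$.*

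*Proof.* Suppose that $\nu$ satisfies $\varphi$ and (5). Challenger plays differently from Prover at $s_0$, plays $\nu(x_j)$ at $q_j$, and announces $\nu(u^i)$ on side $i$. By rules 1 and 2, she wins in $t^*$, in every clause, and in every topology $(i,j,1-\nu(x_j))$. In each remaining topology $(i,j,\nu(x_j))$, all announced bits agree with $\nu$, by (5). Rule 4 therefore never leads to $z_P$, and the play ends in $z_C$.

Conversely, suppose that $\tau$ wins in all topologies. Since it wins in $t^*$, the actions at $s_0$ differ. Define $\nu(x_j)=\tau(s_0q_1\cdots q_j)$. A clause falsified by $\nu$ would reach $q_{N+1}$ and then $z_P$. Hence $\nu$ satisfies $\varphi$.

Fix a side $i$. The topologies $(i,j,\nu(x_j))$, for $1\le j\le N$, all reach $r^i_{0,0}$ with the same history. As long as they share a history, the same bit is announced in all of them. If the bit announced for a variable $x_j$ differed from $\nu(x_j)$, then $(i,j,\nu(x_j))$ would move to $z_P$. So the bit equals $\nu(x_j)$, and these topologies continue together.

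By induction, the announced sequence is $\nu(u^i)\nu(c^i)$. Thus $\chi_i(\nu(u^i))=\nu(c^i)$ for both sides, which is (5). ∎

*Proof of Theorem 5.* The upper bound is Proposition 10. For hardness, consider a profile in the game above.

If the actions at $s_0$ differ, Prover loses in $t^*$. By changing her first action she wins in every topology, so the profile is not a CNE.

If the actions agree, Prover wins everywhere, and Challenger wins exactly in $\mathsf{Top}\setminus\{t^*\}$. The profile is then a CNE if and only if Challenger cannot win in all topologies. By Lemma 12, this holds exactly when the induced pair avoids $\varphi$.

Every pair is induced by some strategy, so a CNE exists if and only if some pair avoids $\varphi$. Lemma 11 completes the proof. ∎

**Remark 13 (Memory and number of players).** Exponential memory cannot be avoided. Take $\ell=k$, and let $\varphi$ be a CNF encoding of $c^1\ne u^1$ with $O(k)$ variables and clauses. The game then has $O(k)$ states and topologies. A pair avoids $\varphi$ exactly when $\chi_1$ is the identity. So a CNE exists, and in every CNE Prover repeats the $k$ bits announced on side 1. A machine implementing it must reach different states after different announcements, so its size is at least $2^k$.

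Two players are also necessary for hardness. With one player, any strategy with an inclusion-maximal winning set is a CNE [1].

## 5 Existence of Greedy NE is PSPACE-Complete

A greedy deviator needs to succeed in only one topology. It is therefore enough to track individual topologies, rather than families of sets.

**Theorem 14.** *Deciding whether an explicitly given MTG with parity objectives has a GNE is PSPACE-complete. Hardness holds under the restrictions of Theorem 5.*

We use the fact that deciding whether Eve wins a finite turn-based game with a Streett objective is in coNP [9]. A Streett objective is a conjunction of conditions of the form "if one given set of vertices is visited infinitely often, then so is another". A parity objective has this form: for each odd priority, if it recurs, then so does a smaller priority. Adding one to all priorities complements the objective. Hence a conjunction of parity objectives and their complements is a Streett objective of polynomial size.

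*Proof.* **Upper bound.** Enumerate the candidate winning sets $(T_p)_{p\in\mathsf{Pla}}$, reusing space. For each pair $(t,p)$, define a deviator $d_{t,p}$ and a set $L_{t,p}\subseteq S^\omega$ by
$$(d_{t,p},L_{t,p})=\begin{cases}(0,\ \alpha_{t,p})&\text{if }t\in T_p,\\ (p,\ S^\omega\setminus\alpha_{t,p})&\text{if }t\notin T_p.\end{cases}$$
A profile $\sigma$ rooted at $s_0$ is a GNE with these winning sets if and only if
$$\mathrm{out}_t(\sigma[d_{t,p}\mapsto\tau])\in L_{t,p}\quad\text{for all }t,p,\tau.\tag{6}$$
Say that an edge $(s,\mathbf a,s')$ *keeps* $(t,p)$ if $\delta_t(s,\mathbf a[d_{t,p}\mapsto b])=s'$ for some action $b$. For a fixed pair $(t,p)$, the outcomes in (6) are exactly the branches of $\sigma$ all of whose edges keep that pair.

Consider the following turn-based game on positions $(s,K)$, where $K\subseteq\mathsf{Top}\times\mathsf{Pla}$. Eve chooses $\mathbf a\in A$, and Adam chooses $s'\in S$. The next position is $(s',K')$, where $K'$ consists of the pairs of $K$ kept by $(s,\mathbf a,s')$. Eve wins if the sequence of states belongs to $L_{t,p}$ for every pair $(t,p)$ that stays in $K$ forever.

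Under a fixed strategy, Eve's earlier choices are determined by the sequence of states. Her strategies thus correspond to profiles. She wins from $(s_0,\mathsf{Top}\times\mathsf{Pla})$ if and only if some profile satisfies (6).

We decide the winner from $(s,K)$ by recursion on $K$. Build the arena on $S\cup(S\times A)$, with a winning and a losing sink added. Redirect every move that shrinks $K$ to one of the sinks, according to a recursive call on the position $(s',K')$ that it reaches. Plays avoiding the sinks must satisfy $L_{t,p}$ for all $(t,p)\in K$.

The winning condition ignores finite prefixes, so this replacement preserves the winner. The result is a Streett game of polynomial size, which can be solved in polynomial space. The recursion has depth at most $|\mathsf{Top}|\cdot|\mathsf{Pla}|+1$, and each level stores one such arena. The total space is therefore polynomial.

**Lower bound.** Take a quantified Boolean formula $Q_1x_1\cdots Q_Nx_N\,\varphi$, where $\varphi$ is in CNF and has at least one clause. The players are $P$ and $C$, the actions are $0$ and $1$, and the topologies are the clauses. There are sinks $z_P$, $z_C$ and $z_\emptyset$, won by $P$ alone, by $C$ alone, and by nobody. The other states are $s_0$ and $r_{m,\beta}$, for $0\le m\le N$ and $\beta\in\{0,1\}$.

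At $s_0$, equal actions lead to $z_P$, and different actions lead to $r_{0,0}$. At $r_{m,\beta}$ with $m<N$, a bit $b$ is chosen by $P$ if $Q_{m+1}=\exists$, and by $C$ otherwise. The clauses containing a literal made true by $x_{m+1}=b$ move to $z_\emptyset$, and the others move to $r_{m+1,b}$. From $r_{N,\beta}$, every topology moves to $z_C$.

A profile with different actions at $s_0$ is not a GNE, since $P$ wins nowhere and could win everywhere. With equal actions, $P$ wins everywhere and $C$ wins nowhere. Such a profile is a GNE exactly when no deviation of $C$ reaches $z_C$ in any topology.

On histories through the states $r_{m,\beta}$, the players' strategies are precisely strategies in the evaluation game of the formula. When the actions at $s_0$ differ, a clause reaches $z_C$ exactly when the assignment produced by these strategies falsifies it. Hence a GNE exists if and only if the formula is true. ∎

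## 6 Discussion, Extensions and Future Work

Theorems 5 and 14 give the exact complexity of both existence problems of [1]. Proposition 7 depends neither on the players' preferences nor on the number of topologies, and each of these facts has a further consequence.

**Other notions of equilibrium.** Almagor and Guendelman propose studying arbitrary relations on $2^{\mathsf{Top}}$. They point out that their method, which rests on set containment, does not cover counting NE.

**Corollary 15.** *For explicitly given MTGs with parity objectives, and relations $\prec_p$ given by Boolean circuits, existence of a $\prec$-equilibrium is in NEXPTIME. Existence of a counting NE is NEXPTIME-complete.*

*Proof.* Guess a machine and compute the sets $T_p$ as in Proposition 10. For $Z\subseteq\mathsf{Top}$, let $\lambda_Z$ be $1$ on $Z$ and $-1$ elsewhere. Player $p$ can obtain exactly the winning set $Z$ if and only if $\mathrm{best}_p(\lambda_Z)=|Z|$. By Lemma 9, we can check in exponential time that this fails for all $p$ and $Z$ with $T_p\prec_pZ$.

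For counting NE, the upper bound is Proposition 10. In the hardness proof of Theorem 5, the profiles with different first actions are refuted by a deviation that wins all topologies. In the other profiles, each player misses at most one topology. So the proof holds unchanged with cardinality in place of inclusion. ∎

**Succinct families of topologies.** Process symmetry turns a $k$-player concurrent game into an MTG with $k!$ topologies, one for each assignment of players to roles [1]. The authors of [1] ask whether the resulting exponential blowup can be avoided. It does not take the problem out of NEXPTIME.

**Corollary 16.** *For parity objectives, existence of a CNE, of a GNE, and of a counting NE is in NEXPTIME under either of the following representations:*

1. *a concurrent game with an explicit table, standing for its process-symmetry MTG;*
2. *the sets $\mathsf{Pla},S,\mathsf{Act}$, the state $s_0$, and a Boolean circuit that maps each topology $t\in\{0,1\}^\ell$ to the entire table of $\delta_t$ and to all priority functions $\Omega_{t,p}$.*

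*Proof.* In both cases, $n$ is polynomial in the input length, and the explicit MTG $\mathcal G$ can be written out in exponential time. The bound $2^{O(n^4\log n)}\cdot|\mathcal G|^{O(1)}$ of Proposition 10 is then singly exponential in the input length. ∎

**Open problems.** We have no matching lower bound for the process-symmetry representation. Our reductions use unboundedly many topologies, so the exact complexity for a fixed number of topologies also remains to be determined. Finally, the rank in Lemma 8 is polynomial because there are polynomially many edges. If each transition table is itself compressed, there may be exponentially many edges, and our argument no longer gives NEXPTIME.
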